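# The cost of output feedback for random strict-feedback systems with time-varying delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns uncertain random strict-feedback delay systems of order $n$ in which only the first state is measured. The drift grows linearly, the noise coefficients grow like a square root, and both are locally Lipschitz on bounded time intervals. The noise has fourth moment at most $K$. The growth constant and the delay bound are fixed, and $n$ is large. First, let each equation have its own time-varying delay, with no limit on its rate. Then every deterministic causal output feedback leaves, for some plant, an ultimate root-mean-square state of at least $\sqrt K\exp(\frac{4G}{\pi}n^2-O(n\log n))$, where $G$ is Catalan's constant. Second, with one constant delay, the lower bound $\sqrt K\exp(n^2/100)$ holds for every such controller that keeps the ultimate mean-square output at most $K$. Finally, a linear controller with Butterworth poles regulates the output and achieves $\sqrt K\exp(\frac{4G}{\pi}n^2+O(n\log n))$ in both settings.

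## I. Introduction

Random differential equations describe plants driven by disturbances with finite moments, rather than by white noise. Wu [1] developed noise-to-state stability for such equations. Yao and Zhang [2] extended the theory to time-varying delay and solved two regulation problems for strict-feedback systems. Their first design lets the uncertainty grow with the states (assumption H2), but measures the whole state. Their second measures only the output (assumption H1'), but requires the uncertainty to be bounded by functions of the output. Both assume that the derivative of the delay is at most a constant smaller than one.

The natural improvement is to combine H1' with H2 and to drop the restriction on the delay. This paper shows that this can be done, and determines how large the state must then be.

For deterministic delay-free systems with triangular linear growth, Qian and Lin [3] constructed a high-gain output feedback, and Lei and Lin [4] treated an unknown growth rate. Such designs use high powers of a large gain, a drawback that has motivated modified observers [5]. The known obstructions are of other kinds:

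- Sufficiently fast superlinear growth in unmeasured states can prevent stabilization [6].
- Fast closed-loop poles cause transient peaking [7], [8].
- Learning to control a linear system can have a cost exponential in its order [9].
- Exact limits over all causal controllers are known for some scalar discrete-time problems [10], [11].

To our knowledge, it was not known how the best achievable state bound for triangular systems under output feedback depends on the order.

The contributions are as follows. Put $\kappa=4G/\pi=1.166\ldots$, and let $n$ be large.

(1) For bounded delays that may differ between equations and vary at any rate, no deterministic causal output feedback guarantees an ultimate root-mean-square state below $\sqrt K\exp(\kappa n^2-O(n\log n))$. This includes nonlinear, time-varying and adaptive controllers.

(2) For one constant delay, and hence under the delay assumption of [2], guaranteeing $\limsup Ey^2\le K$ by such a controller forces an ultimate root-mean-square state of at least $\sqrt K\exp(n^2/100)$ for some plant.

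(3) A linear controller of order $n$ regulates the output to any fixed accuracy and matches the first bound. Thus $\kappa$ is the exact constant in (1), and $n^2$ is the exact order of the exponent in (2).

In (1) and (2), Lipschitz constants need only be uniform on bounded time intervals. Remark 2 treats constants that are uniform for all time.

The lower bounds use the standard device of two trajectories with the same output. The uncertainty builds up an error that is invisible in the output and then reveals it. To stop this error the controller must enlarge the state, which permits a larger invisible error. The amplification in one round is closely related to the least norm of a Sobolev extension operator from a half-line to the line. Kalyabin [12] found that this norm has exponential growth rate $\kappa$. The version needed here is proved directly.

Section II gives the setting and three lemmas. Section III proves the lower bounds, Section IV constructs the controller, and Section V concludes.

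**Notation.** $|\cdot|$ is the Euclidean norm, $\|X\|_2=(E|X|^2)^{1/2}$, and $\bar x_i=(x_1,\dots,x_i)$. Put $\rho_i(t)=\max_{j\le i}|x_j(t)|$. For a polynomial $N$, $\|N\|_1$ is the sum of the moduli of its coefficients. Catalan's constant is $G=\int_1^\infty(1+\omega^2)^{-1}\log\omega\,d\omega$. The numbers $\theta,\tau>0$ are fixed. Constants in $O(\cdot)$, and the meaning of "large $n$", may depend on them.

## II. Preliminaries

### A. Plants and controllers

Consider
$$
\dot x_i=x_{i+1}+d_i,\quad d_i=f_i+g_i\xi_i\quad(1\le i\le n),\qquad x_{n+1}=u,\quad y=x_1. \tag{1}
$$
The initial function $\varphi\in C([-\tau,0];\mathbb R^n)$ is deterministic, and $|\varphi|$ is its supremum norm. The functions $f_i,g_i$ depend on $(t,\bar x_i(t),\bar x_i(t-\tau_i(t)))$. They are piecewise continuous in $t$ and locally Lipschitz in the states, uniformly on bounded time intervals. The delays $\tau_i:[0,\infty)\to[0,\tau]$ are deterministic Borel functions. The assumptions keep their labels from [2].

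**H0:** The process $\xi$ is piecewise continuous and $\sup_tE|\xi(t)|^4\le K$, where $K>0$.

**H1':** Only $y$ is measured.

**H2:** For every $i$,
$$
\max\{|f_i|,\,g_i^2\}\le\theta\sum_{j\le i}\big(|x_j(t)|+|x_j(t-\tau_i(t))|\big).
$$

Let $\mathcal S_n^{\rm var}$ be the class of all these plants, and $\mathcal S_n^{\rm con}$ the subclass with $\tau_i\equiv\tau$ for all $i$. Plants with one common delay whose derivative is at most $\tau^*\in[0,1)$, as in [2], form an intermediate class.

**Definition 1.** A *controller* is a deterministic map from continuous outputs to locally integrable inputs such that $y|_{[-\tau,T]}$ determines $u|_{[0,T]}$. It may depend on $n,\theta,\tau,K$ and $\varphi$. It is *admissible* for a class if, for every plant in the class and every noise path, the closed loop has exactly one solution on each interval $[-\tau,T]$.

### B. Butterworth polynomials

Let $p_m$ be the monic real Hurwitz polynomial with $|p_m(\mathrm i\omega)|^2=1+\omega^{2m}$. Its coefficients are positive. Its roots lie on the unit circle and have real parts at most $-\sin(\pi/2m)\le-1/m$. The next two lemmas are proved in the appendices.

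**Lemma 1.** (i) $e^{\kappa m/2}\le p_m(1)\le\sqrt2\,e^{\kappa m/2}$.

(ii) If $\deg N<m$, the inverse Laplace transform $\psi$ of $N/p_m$ satisfies
$$
|\psi^{(j)}(t)|\le4m(2m)^j\|N\|_1e^{-t/(4m^2)},\qquad t\ge0,\ j\ge0.
$$

**Lemma 2.** Let $k$ be a sufficiently large odd integer and $R=k^4$. There is $\eta\in C^{k+1}[-R,0]$ that vanishes near $-R$, satisfies $|\eta^{(j)}|\le1$ for $j\in\{0,1,k,k+1\}$, and has
$$
\Lambda:=\sum_{j=1}^{k-1}\eta^{(j)}(0)\,\eta^{(k-1-j)}(0)\ge k^{-8}e^{\kappa k}.
$$

### C. Building a plant in stages

The lower bounds use the constant noise $\xi\equiv(K^{1/4},0,\dots,0)$. Dividing $x,u$ by $\sqrt K$ and $\xi$ by $K^{1/4}$ preserves both classes, so their proofs take $K=1$.

Fix one of the two classes, an admissible controller, and $\varphi$ with $\varphi_1(0)\ne0$. A *run* is a plant together with its closed-loop solution up to a finite time $T$. An *extension* changes the plant only on $[T,\infty)$ and ends at some $T'\ge T$. By causality and uniqueness, it leaves the solution up to $T$ unchanged.

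Disturbances are produced as follows. Let $\beta>0$, and let $v$ be $\rho_i(t)$ or $\rho_i(t-\tau_i(t))$. For piecewise continuous $a$, the choices
$$
\begin{aligned}
f_i&=a(t)\min\{1,v/\beta\},&&|a|\le\theta\beta,\\
g_1&=a(t)\min\{1,v/\beta\},&&a^2\le\theta\beta\quad(i=1)
\end{aligned} \tag{2}
$$
are Lipschitz in the states and satisfy H2. Either gives $d_i=a(t)$ while $v\ge\beta$. In $\mathcal S_n^{\rm var}$, a single past time $s$ with $\rho_i(s)\ge\beta$ suffices until time $s+\tau$, by taking $\tau_i(t)=t-s$. Terms that are not specified are zero.

**Definition 2.** A run ending at $T$ is *live* if $y(s)\ne0$ for some $s\in(T-\tau,T]$. A live run is *trapped* in $\mathcal B\subset\mathbb R^n$ if all its live extensions stay in $\mathcal B$ from time $T$ on.

**Lemma 3.** Let $n\ge2$.

(i) Every live run has extensions with arbitrarily large end time $T'$ and $y(T')\ne0$.

(ii) If no live run is trapped in $\mathcal B$, some plant in the class has $x(t)\notin\mathcal B$ at arbitrarily large times.

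*Proof:* Let $y(s)\ne0$ with $s\in(T-\tau,T]$. Take $g_1=0$ until $s+\tau$, and $g_1=\sqrt\theta\min\{1,|y(t-\tau)|\}$ afterwards. Then $d_1$ jumps at $s+\tau$, while $x_2$ is continuous. Hence $y$ cannot vanish identically near $s+\tau$. So $y(s')\ne0$ for some $s'>\max\{T,s+\tau/2\}$, and iteration gives (i).

For (ii), start with the live run ending at $0$. Alternately lengthen it by at least one time unit using (i), and pass to a live extension that leaves $\mathcal B$. Every bounded interval meets finitely many stages, so the limiting plant belongs to the class. ∎

## III. Main results

**Theorem 1.** There are $C$ and $n_0$, depending only on $\theta,\tau$, with the following property. Let $n\ge n_0$, $\varphi_1(0)\neq0$ and $\xi\equiv(K^{1/4},0,\dots,0)$. For every controller admissible for $\mathcal S_n^{\rm var}$, some plant in $\mathcal S_n^{\rm var}$ satisfies
$$
\limsup_{t\to\infty}|x(t)|\ge\sqrt K\,\exp(\kappa n^2-Cn\log n).
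$$

*Proof:* Let $b$ be the odd one of $n-1$ and $n$, and put
$$
k=b-2,\qquad\delta=e^{-5n},\qquad\nu_*=\tfrac\theta4k^{-12}e^{\kappa k},\qquad M=\delta\nu_*^k .
$$
Then $\log M=\kappa n^2-O(n\log n)\le2n^2$. By Lemma 3, it suffices to derive a contradiction from a live run trapped in $\{|x|\le M\}$. We may assume that it ends with $y\ne0$.

**Step 1: the noise keeps the output from decaying.** Suppose an extension ends at $T$, and $|y(s)|\ge A$ for some $s\in[T-\tau/2,T]$, where $0<A\le\delta$. Put $\ell=8\sqrt{A/\theta}$, so that $n\ell\le\tau/8$. Using (2), apply the *dither of level $A$*:
$$
d_1=(-1)^j\sqrt{\theta A}\quad\text{on }[T+j\ell,T+(j+1)\ell),\qquad0\le j\le n-2 .
$$
This extension is live, so $|x_n|\le M$ on it.

At the nodes $T+j\ell$, $0\le j\le n-1$, the function $\int_T^td_1$ alternates between $0$ and $8A$. The function $y-\int_T^td_1$ has $(n-1)$-th derivative $x_n$. Taking the $(n-1)$-th finite difference gives
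$$
2^{n-1}\max_j|y(T+j\ell)|\ge2^{n-1}\cdot4A-M\ell^{n-1}.
$$
For large $n$ we have $M\ell^{n-1}/A=64M\ell^{n-3}/\theta\le1$. Hence $|y|\ge2A$ at some node. Finitely many doublings give a run ending at a time $T_0$ with $|y(T_0)|\ge\delta$.

Divide $[T_0,\infty)$ into periods of length $\tau/4$. Call an extension of this run *regular* if it follows this schedule:

- Each period begins with a dither of level $\delta$, and there is no other disturbance in its first half.
- In the second half, $d_1=0$ and $f_2,\dots,f_n$ are arbitrary within the class.

By induction, the first half of every period contains a time with $|y|\ge\delta$, which makes the next dither possible. In particular, regular extensions are live. Let $W_i$ be the supremum of $\rho_i(t)$ over all regular extensions and all $t\ge T_0$. Then
$$
\delta\le W_1\le\dots\le W_n\le M .
$$

**Step 2: a rough lower bound on $W_b/W_2$.** This bound will ensure that the rounds of Step 3 are short. Put $h=\lfloor n^{1/4}\rfloor$, and let $2+h\le m\le b-h$.

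Take a regular extension ending at $s$ with $\rho_m(s)\ge W_m/2$. Continue with dithers only until the next midpoint $T$ of a period. Apply $d_m=\pm\theta W_m/2$ on $[T,T+\tau/8)$, and only dithers afterwards. Let $x^\pm$ be the two solutions and $\zeta=(x^+-x^-)/2$. Then $\zeta(T)=0$ and $|\zeta_j|\le W_j$. Repeated integration gives
$$
\zeta_{m-h}(T+t)=\int_0^t\frac{(t-v)^{2h-1}}{(2h-1)!}\zeta_{m+h}(T+v)\,dv+\frac{\theta W_m}{2}\int_0^{\min\{t,\tau/8\}}\frac{(t-v)^h}{h!}\,dv .
$$
Consequently, for every $t>0$,
$$
W_{m-h}+\frac{t^{2h}}{(2h)!}W_{m+h}\ge\frac{\theta W_m}{2}\,\frac{t^h\min\{t,\tau/8\}}{(h+1)!}. \tag{3}
$$

Write $W_m/W_{m-h}=e^{hr}$ and $W_{m+h}/W_m=e^{hr'}$, with $r,r'\ge0$. Choosing $t=((2h)!)^{1/(2h)}e^{-(r+r')/2}$ in (3) yields
$$
e^{(h+1)(r+r')/2-hr}\ge\frac\theta4\min\{1,\tau/8\}\frac{\sqrt{(2h)!}}{(h+1)!}\ge e^{h/2}.
$$
The last inequality holds for large $h$ because $\binom{2h}{h}\ge4^h/(2h+1)$. Thus $(h+1)r'\ge(h-1)r+h$, or equivalently
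$$
\frac h2-r'\le\frac{h-1}{h+1}\Big(\frac h2-r\Big).
$$
Apply this to consecutive blocks of $h$ indices, starting at index $2$. After the first $h$ blocks, every block has $r\ge h/4$. Hence $\log(W_b/W_2)\ge(k-h-h^2)h/4$, and for large $n$,
$$
\big(W_b/(2W_2)\big)^{1/k}\ge e^{h/5}. \tag{4}
$$

**Step 3: an invisible error forces a doubling.** Take a regular extension ending with $\rho_b\ge W_b/2$, and continue it to the next midpoint $T_1$ of a period. The rest of the construction takes place in $[T_1,T_1+\tau/8]$.

Suppose the current run ends at $T$, and that there are times $s_A,s_B\ge T_0$ in $[T_1-\tau/4,T]$ with
$$
\rho_2(s_A)\ge A\ge\delta,\qquad\rho_b(s_B)\ge B\ge W_b/2. \tag{5}
$$
At $T=T_1$ this holds with $A=\delta$ and $B=W_b/2$. Put $\nu=(B/A)^{1/k}$. Since $A\le W_2$ and $B\le M$, inequality (4) and the definition of $M$ give
$$
e^{h/5}\le\nu\le\nu_*. \tag{6}
$$

Take $\eta$ from Lemma 2 and put $t_1=T+R/\nu$. On $[T,t_1]$, define a vector $w$ by
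$$
w_{2+j}(t)=\theta A\nu^{j-1}\eta^{(j)}(\nu(t-t_1)),\qquad1\le j\le k,
$$
with all other components zero. Then $w(T)=0$, $|w_3|\le\theta A$ and $|\dot w_b|\le\theta B$. By (2) and (5), we may apply
$$
d_2=\mp w_3,\qquad d_b=\pm\dot w_b\qquad\text{on }[T,t_1).
$$
Let $x^0$ be the continuation with $d=0$. The functions $x^0\pm w$ have the same output as $x^0$, and they solve (1) with the same input. By uniqueness, they are the closed-loop solutions $x^\pm$ on $[T,t_1]$.

Continue both with $d=0$ on $J=[t_1,t_1+R/\nu]$. Put $\zeta=(x^+-x^-)/2$ and
$$
I(t)=\sum_{j=0}^{k-1}\nu^{-j}\eta^{(k-1-j)}(\nu(t_1-t))\,\zeta_{2+j}(t).
$$
Then $I(t_1)=\theta A\Lambda/\nu$ and $I(t_1+R/\nu)=0$. The derivative telescopes:
$$
\dot I(t)=-\nu\,\eta^{(k)}(\nu(t_1-t))\,\zeta_2(t)+\nu^{1-k}\eta(\nu(t_1-t))\,\zeta_b(t).
$$
Integrating over $J$ and using $\nu\le\nu_*\le\theta\Lambda/(4R)$, we obtain
$$
\frac{\max_J|\zeta_2|}{A}+\frac{\max_J|\zeta_b|}{B}\ge\frac{\theta\Lambda}{R\nu}\ge4 .
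$$
So one of $x^\pm$ has $|x_2|\ge2A$ or $|x_b|\ge2B$ somewhere in $J$. Keep that extension. It is regular, and it satisfies (5) with $A$ or $B$ doubled.

By (6), one round lasts at most $2n^4e^{-h/5}$. For large $n$, therefore, $n^3$ rounds fit in $[T_1,T_1+\tau/8]$. After them, $AB\ge2^{n^3}\delta^2/2>M^2$. This contradicts $A,B\le M$. ∎

**Remark 1.** The proof uses at most two different delays at any time. It freezes delayed arguments, which the rate condition of [2] forbids. The next theorem needs only one constant delay.

**Theorem 2.** Let $n\ge n_0(\theta,\tau)$, $\varphi_1(0)\ne0$ and $\xi\equiv(K^{1/4},0,\dots,0)$. For every controller admissible for $\mathcal S_n^{\rm con}$, some plant in $\mathcal S_n^{\rm con}$ satisfies
$$
\limsup_{t\to\infty}|y(t)|\ge\sqrt K\,e^{n/100}\qquad\text{or}\qquad\limsup_{t\to\infty}|x(t)|\ge\sqrt K\,e^{n^2/100}.
$$

*Proof:* In this proof put
$$
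c=1/100,\qquad M=e^{cn^2},\qquad V=e^{8cn},\qquad\delta=e^{-17cn}.
$$
By Lemma 3, it suffices to exclude a run that ends with $y\ne0$ and is trapped in $\{|x_1|\le e^{cn},\ |x|\le M\}$.

**Step 1: a bound on $x_4$.** Consider any extension ending at $T$ with $y(s)\ne0$ for some $s\in[T-\tau/2,T]$. Its continuation with $d=0$ for a time $h_0=e^{-2cn}$ is live. On this interval, $y$ differs from its Taylor polynomial of degree $n-2$ at $T$ by at most $Mh_0^{n-1}\le1$.

Markov's inequality states that $\max|P'|\le(2n^2/h_0)\max|P|$ on an interval of length $h_0$, if $\deg P\le n$. Three applications give
$$
|x_4(T)|\le(2n^2/h_0)^3(e^{cn}+1)\le V-1. \tag{7}
$$

**Step 2: the noise keeps $\bar x_3$ away from zero.** Suppose $|y(T)|\ge A$, where $0<A\le\delta$. Put
$$
\ell=300\sqrt{A/\theta},\qquad P(t)=x_1(T)+x_2(T)t+x_3(T)t^2/2 .
$$
Assume $d_2=0$ and $|d_3|\le1$. By (7) and $V\sqrt\delta=e^{-cn/2}$, for $0\le t\le3\ell$,
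$$
\Big|y(T+t)-P(t)-\int_T^{T+t}d_1\Big|\le\frac{V(3\ell)^3}{6}\le\frac A4. \tag{8}
$$
Define a *move of level $A$* by two cases.

(a) If $|P(j\ell)|\ge3A$ for some $j\in\{1,2,3\}$, take the least such $j$ and apply $d_1=0$ for time $j\ell$. By (8), the move ends with $|y|\ge2A$. Taylor expansion backwards from any time $t$ in the move gives $A\le e^{3\ell}\rho_3(t)+A/4$. Hence $\rho_3(t)\ge A/2$.

(b) Otherwise, Lagrange interpolation at $\ell,2\ell,3\ell$ gives $|P'|\le24A/\ell$ on $[0,\ell]$. For time $\ell/100$, apply
$$
g_1=\operatorname{sgn}(y(T))\sqrt{\theta A/2}\,\min\{1,2|y|/A\}.
$$
By (8), $\operatorname{sgn}(y(T))\,y\ge A-0.24A-0.25A\ge A/2$ throughout. So the minimum equals one, and the move ends with $|y|\ge A/2+3A/\sqrt2\ge2A$.

Thus a move is determined by $A$ and $\bar x_3(T)$, keeps $\rho_3\ge A/2$, and ends with $|y|\ge2A$. Finitely many moves reach a time $T_0$ with $|y(T_0)|\ge\delta$.

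In this proof, call an extension from $T_0$ *regular* if $d_1$ is generated by consecutive moves of level $\delta$, while $f_2=0$ and $|f_3|\le1$. The lengths of these moves are bounded below. Regular extensions are live and satisfy
$$
\rho_3(t)\ge\delta/2,\qquad|x_4(t)|\le V\qquad(t\ge T_0). \tag{9}
$$
Define $W_i\in[\delta,M]$ as the supremum of $\rho_i(t)$ over regular extensions and $t\ge T_0$.

**Step 3: an invisible pulse.** The product of the ratios $W_{i+1}/W_i$ is at most $M/\delta$. So some $b$ with $n/2\le b<n$ has $W_{b+1}\le e^{3cn}W_b$.

Take a regular extension ending at $s$ with $\rho_b(s)\ge W_b/2$. Continue it with moves only, and call the solution $x^0$. For $j\le b$ and $t\ge s$,
$$
|\dot x^0_j|\le W_{b+1}+\sqrt{\theta\delta}\le\big(e^{3cn}+\sqrt\theta\,e^{8.5cn}\big)W_b .
$$
Hence $\rho_b\ge W_b/4$ on $[s,s+\Delta]$, where $\Delta=e^{-9cn}<\tau$. With $T=s+\tau$, formula (2) therefore allows $d_b=\pm\theta W_b/4$ on $[T,T+\Delta)$.

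Put $k=b-4$ and $\mu=\theta W_b\Delta/4$. Define $D>0$ by
$$
\mu D^k/k!=\theta\delta/2 .
$$
Then $D^k\ge e^{-8cn-cn^2}$, so $D\ge e^{-3cn}\ge2\Delta$ for large $n$. Define $w$ by $w(T)=0$ and
$$
\dot w_j=w_{j+1}\quad(4\le j<b),\qquad\dot w_b=\tfrac14\theta W_b\mathbf 1_{[T,T+\Delta)},
$$
with all other components zero. On $[T,T+D]$ we have $0\le w_4\le\theta\delta/2\le1$. So (2) and (9) allow $d_3=\mp w_4$ there.

Apply these two disturbances. The resulting regular solutions are $x^\pm=x^0\pm w$ on $[T,T+D]$. Indeed, these functions have the same first three components as $x^0$, so they generate the same moves and the same input. After $T+D$, continue with moves only.

Let $\zeta=(x^+-x^-)/2$. Then $\zeta_4$ is the $k$-fold integral of $\zeta_b$ from $T$. Moreover, $\zeta_b\ge0$ on $[T,T+\Delta]$, $\zeta_b=\mu$ on $[T+\Delta,T+D]$, and $\zeta_b\ge-W_b$ afterwards. Therefore
$$
\begin{aligned}
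\zeta_4(T+2D+\Delta)&\ge\frac{\mu(2D)^k-(\mu+W_b)(D+\Delta)^k}{k!}\\
&\ge\frac{\theta\delta}{2}\,2^k\Big[1-\Big(1+\frac4{\theta\Delta}\Big)\Big(\frac34\Big)^k\Big].
\end{aligned}
$$
Here $k\ge n/2-4$. Since $\frac12\log\frac43>9c$, the bracket tends to one. Since $\frac12\log2>25c$, the right side exceeds $V$ for large $n$. This contradicts (9). ∎

**Remark 2.** In the limiting plants of Lemma 3, the Lipschitz constant of $g_1$ may grow with time. If a constant uniform in time is required, stop after finitely many stages and put $f=g=0$. This gives, for every $T$, a globally Lipschitz plant that exceeds the stated bound (one of the two, in Theorem 2) at some time $t\ge T$. The theorems then bound the noise gains in any noise-to-state estimates that hold uniformly over the class.

## IV. Application: output feedback regulation control

### A. Controller design

Write $p_{2n}(s)=s^nq(s)+r(s)$, with $\deg q=n$ and $\deg r<n$. For an accuracy $\varepsilon\in(0,1]$, put
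$$
H=8n^2p_{2n}(1),\qquad\lambda=H\Big(\frac2\varepsilon+16n\theta e^\tau\Big),\qquad L=16n^2\lambda .
$$
The controller is the linear system of order $n$, started at zero, with transfer relation
$$
u=-L^n\,\frac{r(s/L)}{q(s/L)}\,y. \tag{10}
$$

Introduce $z_j=x_j/L^{j-1}$ for $1\le j\le n+1$. In the time variable $Lt$, the plant is a chain of integrators with disturbances $d_i/L^i$, and the controller is $-r/q$. The transfer function from the $i$-th disturbance to $z_j$ is
$$
\frac{s^{j-1-i}\,s^nq(s)}{p_{2n}(s)}\quad(j\le i),\qquad-\frac{s^{j-1-i}\,r(s)}{p_{2n}(s)}\quad(j>i). \tag{11}
$$
Each numerator is a polynomial of degree less than $2n$, with coefficient norm at most $p_{2n}(1)$. By Lemma 1, the impulse responses $\psi_{ji}$ satisfy
$$
\sum_{i=1}^n|\psi_{ji}(Lt)|\le He^{-\lambda t}. \tag{12}
$$

### B. Stability analysis

**Theorem 3.** For every plant in $\mathcal S_n^{\rm var}$, every $\varphi$, and every noise satisfying H0, the closed loop (1), (10) has a unique global solution, and
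$$
\|x_j(t)\|_2\le L^{j-1}\big(2He^{-t}|\varphi|+\varepsilon\sqrt K\big),\qquad1\le j\le n+1 .
$$
In particular, it is noise-to-state stable in mean square, and $\limsup_{t\to\infty}Ey(t)^2\le\varepsilon^2K$. For fixed $\varepsilon$,
$$
\limsup_{t\to\infty}\big(\|x(t)\|_2+\|u(t)\|_2\big)\le\sqrt K\exp\big(\kappa n^2+O(n\log n)\big).
$$

*Proof:* By H2 and Young's inequality,
$$
|d_i|\le2\theta\sum_{j\le i}\big(|x_j(t)|+|x_j(t-\tau_i(t))|\big)+|\xi|^2. \tag{13}
$$
The Lipschitz assumption gives a unique local solution for each noise path. By (13) and Gronwall's inequality, the closed-loop state on $[0,T]$ is bounded by a deterministic multiple of $|\varphi|+\int_0^T|\xi|^2$. So the solution is global, and its second moments are locally bounded.

For $t\ge0$, variation of constants gives
$$
z_j(t)=\sum_i\psi_{ji}(Lt)z_i(0)+\sum_i\int_0^t\psi_{ji}(L(t-s))L^{1-i}d_i(s)\,ds .
$$
Let $Z(t)=\max_j\|z_j(t)\|_2$, with $u=0$ for $t<0$, and let $\omega(t)=e^{-t}|\varphi|+\sqrt K/\lambda$. The delays are deterministic, so (12), (13) and Minkowski's inequality yield
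$$
Z(t)\le H\omega(t)+4n\theta H\int_0^te^{-\lambda(t-s)}\sup_{[s-\tau,s]}Z\;ds .
$$
Put $U=\sup_{[-\tau,T]}Z/\omega$, which is finite. We have $Z\le\omega$ on $[-\tau,0]$, and $\sup_{[s-\tau,s]}\omega\le e^{\tau+t-s}\omega(t)$ for $s\le t$. Hence
$$
U\le H+\frac{4n\theta He^\tau}{\lambda-1}U\le H+\frac U2 .
$$
Thus $Z\le2H\omega$. Since $2H/\lambda\le\varepsilon$, the first estimate follows. Finally, Lemma 1 gives $\log L=\kappa n+O(\log n)$. ∎

Fix $\varphi$ with $\varphi_1(0)\ne0$. Define the *cost* of a controller on a class as the supremum of $\limsup_{t\to\infty}\|x(t)\|_2/\sqrt K$ over its plants and over all noises satisfying H0. Theorems 1–3 give the following result.

**Corollary 1.** (i) The infimum of the cost on $\mathcal S_n^{\rm var}$, over all admissible controllers, is
$$
\exp\Big(\frac{4G}{\pi}n^2+O(n\log n)\Big).
$$

(ii) Consider any class between $\mathcal S_n^{\rm con}$ and $\mathcal S_n^{\rm var}$. The infimum of the cost, over admissible controllers that guarantee $\limsup_{t\to\infty}Ey(t)^2\le K$ on that class, is $\exp(\Theta(n^2))$.

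**Remark 3.** Theorem 1 fails if the whole state is measured. Write $p_n=\sum_la_ls^l$ and take $u=-\sum_{j=1}^na_{j-1}L^{n+1-j}x_j$. Then (11) holds with $p_{2n}$, $s^nq$ and $r$ replaced by $p_n$, $\sum_{l\ge i}a_ls^l$ and $\sum_{l<i}a_ls^l$. The proof of Theorem 3 applies with $H=8n^2p_n(1)$ and halves the leading exponent. No optimality is claimed for this state feedback.

## V. Conclusion

The growth assumption of the state feedback design in [2] is compatible with output feedback, with no bound on the rate of the delay. The price of regulating the output is an ultimate state bound of $\sqrt K\exp(\Theta(n^2))$. When the delays may vary freely and differ between equations, the leading constant is $4G/\pi$. A linear Butterworth design attains it, and no deterministic nonlinear or adaptive design improves it.

For one constant delay, two questions remain open: the exact constant, and whether the lower bound holds without any requirement on the output.

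## Appendix A. Proof of Lemma 1

Poisson's formula for the right half-plane, applied to each linear factor of $p_m$, gives
$$
\log p_m(1)=\frac1\pi\int_0^\infty\frac{\log(1+\omega^{2m})}{1+\omega^2}\,d\omega .
$$
The numerator lies between $2m\log^+\omega$ and $2m\log^+\omega+\log2$. This proves (i).

For (ii), put $\sigma=1/(4m^2)$. Let $\Gamma$ be the boundary of $\{\operatorname{Re}s<-\sigma,\ |s|<2m\}$. It encloses all roots $z$ of $p_m$ and has length at most $4\pi m$.

On the circular part, $|s-z|\ge(1-\frac1{2m})|s|$. On the vertical part, let $s'$ be a nearest one of the points $\pm\mathrm i|s|$ to $s$. Then $|s-s'|\le2\sigma$ and $|s'-z|\ge1/m$, so $|s-z|\ge(1-\frac1{2m})|s'-z|$. In both cases,
$$
|p_m(s)|\ge\tfrac12\max\{1,|s|\}^m .
$$
Thus $|N/p_m|\le2\|N\|_1$ on $\Gamma$. Now estimate
$$
\psi^{(j)}(t)=\frac1{2\pi\mathrm i}\oint_\Gamma s^je^{st}\frac{N(s)}{p_m(s)}\,ds
$$
using $|s|\le2m$ and $|e^{st}|\le e^{-\sigma t}$. ∎

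## Appendix B. Proof of Lemma 2

Since $k$ is odd, $p_k(s)p_k(-s)=1-s^{2k}$ and $p_k(s)=(1+s)Q(s)$. The polynomial $Q=\sum_{j<k}q_js^j$ is a product of factors $s^2+\alpha s+1$. Hence $q_j=q_{k-1-j}$ and $q_0=1$.

Let $\psi$ be the inverse Laplace transform of
$$
\frac{1+s+\dots+s^{k-1}}{p_k(s)}=\frac{Q(-s)}{1+s^k},
$$
and put $\eta_0(t)=\psi(-t)$ for $t\le0$. The right-hand expression shows that
$$
\eta_0^{(k)}=\eta_0,\qquad\eta_0^{(j)}(0)=q_j\quad(0\le j<k).
$$
The left-hand expression and Lemma 1 give
$$
|\eta_0^{(j)}(t)|\le4k^2(2k)^je^{t/(4k^2)} .
$$
Together these imply $|\eta_0^{(j)}|\le8k^3$ for $j\in\{0,1,k,k+1\}$.

Let $\chi$ be the convolution of $\mathbf 1_{[-3R/4,\infty)}$ with $k+2$ copies of the uniform density on $[-1,1]$. Then $\chi\in C^{k+1}$ and $|\chi^{(j)}|\le1$ for $j\le k+1$. For large $k$, it vanishes near $-R$ and equals one on $[-R/2,0]$. On $[-R,-R/2]$, Leibniz's rule gives, for $j\le k+1$ and large $k$,
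$$
|(\chi\eta_0)^{(j)}|\le4k^2(2k+1)^{k+1}e^{-k^2/8}\le1 .
$$
So $\eta=\chi\eta_0/(8k^3)$ satisfies the derivative bounds. By the Cauchy–Schwarz inequality and Lemma 1,
$$
64k^6\Lambda=\sum_{j<k}q_j^2-1\ge\frac{p_k(1)^2}{4k}-1\ge\frac{e^{\kappa k}}{4k}-1 .
$$
Hence $\Lambda\ge k^{-8}e^{\kappa k}$ for large $k$. ∎
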